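# A Complexity Dichotomy for Connected P-Properties of Second-Order Cone and Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider all generalizations of the P-matrix property that are defined, like the Cartesian P-property, by excluding a closed cone of sign reversals block by block. Each has a natural modulus. Suppose that, on every product cone, the matrices with such a property form a connected set containing the identity. We prove a dichotomy for linear complementarity problems over products of second-order and semidefinite cones. If the property implies uniqueness of solutions, a Newton method solves the problem in time polynomial in the input size, the norm of the matrix, the reciprocal of the modulus and the number of digits required. Otherwise the problem is PPAD-hard, even when norm, modulus and accuracy are fixed. We also identify the weakest such property that implies uniqueness. The problem is PPAD-complete under the P-property and the Jordan P-property, at fixed modulus and accuracy, both over products of three-dimensional second-order cones and over a single semidefinite cone.

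## 1 Introduction

Given a linear mapping $M$ on a Euclidean space $E$ and a vector $b\in E$, the conic linear complementarity problem LCP$(M,b)$ asks for $x$ such that

$$x\in\mathcal K,\qquad Mx+b\in\mathcal K,\qquad \langle x,Mx+b\rangle=0. \tag{1}$$

Here $E=E_1\times\cdots\times E_q$ and $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_q$. Each block $\mathcal K_i$ is either a second-order cone

$$\mathcal K^l=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|\bar x\|\}$$

or a cone $\mathbb S^l_+$ of real positive semidefinite matrices.

Over the nonnegative orthant, (1) has a unique solution for every $b$ exactly when $M$ is a P-matrix, that is, when $M$ reverses the sign of no nonzero vector. Interior-point methods then run in time polynomial in the input size and a condition measure of $M$; see [16], and [8, 17] for recent improvements. The P-matrix problem belongs to PPAD $\cap$ PLS [12], so it is not PPAD-hard unless PPAD $\subseteq$ PLS.

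For nonpolyhedral cones, sign reversal can be defined in several inequivalent ways. The P-, Jordan P- and order P-properties [13, 15] guarantee that a solution exists. Newton-type methods, however, have been analyzed under stronger hypotheses. Pan and Chen [18] used the Cartesian P-properties of Chen and Qi [3] to exclude spurious stationary points of the Fischer–Burmeister merit function and to prove convergence of a damped Gauss–Newton method. Chua and Yi [5] based a continuation method on uniform nonsingularity. One would like to know how far the Cartesian hypothesis can be weakened before efficient solution, by any method, is lost.

In this paper we answer this question for linear mappings and for every blockwise property whose matrices form a connected set containing the identity. Theorem 6.1 shows that the dividing line is uniqueness:

- If the property implies uniqueness, the problem is solvable in time polynomial in the input size, $\|M\|$, the reciprocal of the modulus of the property and $\log(1/\varepsilon)$.
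- If it does not, the problem is PPAD-hard at fixed norm, modulus and accuracy.

The weakest blockwise property that implies uniqueness is identified in Section 3. It admits matrices that fail even the Cartesian $P_0$-property. Theorem 6.2 shows that the three properties of [13, 15] all give PPAD-complete problems over products of copies of $\mathcal K^3$. The hard matrices can be taken arbitrarily close to monotone ones. To our knowledge, the complexity of these problems had not been determined.

Several ingredients come from earlier work. Our algorithm is a standard non-interior continuation scheme [2, 4]; the new point is the class on which its Jacobians are uniformly invertible. Proposition 3.1 uses the rank-one perturbation familiar from radius theorems [7]. Cone automorphisms were applied to uniqueness questions in [14], and unique solvability over one second-order cone was characterized in [20]. Our reduction starts from the Pure-Circuit problem [6]. The curvature of the feasible set has also been used to encode nonlinearity in reductions for affine variational inequalities over $\ell_p$-balls [1].

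Throughout, vectors carry the Euclidean inner product and symmetric matrices the trace inner product. We call linear mappings on $E$ matrices and give them the operator norm. The projection of $w$ onto $\mathcal K$ is $w^+$, and $w^-=(-w)^+$. A pair $(x,y)$ is *complementary*, written $x\perp y$, if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. We call $x$ an *$\varepsilon$-solution* of (1) if every block of the residual

$$r(x)=x-(x-Mx-b)^+$$

has norm at most $\varepsilon$. Complexity statements refer to rational data.

## 2 Preliminaries

The Jordan product is $x\circ y=(\langle x,y\rangle,\ x_1\bar y+y_1\bar x)$ on a second-order block and $(xy+yx)/2$ on a semidefinite block. It acts blockwise on $E$, and its unit $e$ satisfies $\|e\|\ge1$. Put $L_xy=x\circ y$ and $P(x)=2L_x^2-L_{x^2}$. The following facts are standard [10].

**Property 2.1**

(a) We have $w=w^+-w^-$ and $w^+\perp w^-$. If $x\perp y$, then $x\circ y=0$ and $L_xL_y=L_yL_x$.

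(b) We have $\|x\circ y\|\le\sqrt2\|x\|\|y\|$. If all spectral values of $z$ are at least $\mu$, then $L_z\succeq\mu I$.

(c) For $x\in\operatorname{int}\mathcal K$, the matrix $P(x)$ is self-adjoint and positive definite, maps $\mathcal K$ onto itself, and equals $P(x^{1/2})^2$. The derivative of $x\mapsto x^{-1}$ is $-P(x)^{-1}$.

**Definition 2.1** A *rule* $Z$ specifies a collection of permitted block types and, for each permitted block $E_i$, a nonempty closed cone $Z_i\subseteq E_i\times E_i$ depending only on its type. This cone need not be convex. For any finite product $\mathcal K$ of permitted blocks, put

$$Z(\mathcal K)=\{(u,v):(u_i,v_i)\in Z_i\text{ for all }i\}.$$

A matrix $M$ has the *$Z$-property* if $(u,Mu)\in Z(\mathcal K)$ implies $u=0$. Its *modulus* is

$$\rho_Z(M)=\inf\{\|Mu-v\|:(u,v)\in Z(\mathcal K),\ \|u\|=1\}.$$

The rule is *connected* if, on every such $\mathcal K$, the matrices with the $Z$-property form a connected set containing $I$. It *implies uniqueness* if, on every such $\mathcal K$, LCP$(M,b)$ has at most one solution for each of these matrices and each $b$.

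**Example 2.1** The following rules give the familiar properties.

| Property | Condition defining $Z_i$ |
|---|---|
| Cartesian P, in the form used in [18] | $\langle u,v\rangle\le0$ |
| Order P | $(u-v)^+-u\in\mathcal K_i$ and $v+(u-v)^+\in\mathcal K_i$ |
| Jordan P | $-u\circ v\in\mathcal K_i$ |
| P | $-u\circ v\in\mathcal K_i$ and $L_uL_v=L_vL_u$ |

The first, third and fourth cones are preserved by $(u,v)\mapsto(u,sv-tu)$ for $s>0$ and $t\ge0$. These properties therefore hold along the segment from $M$ to $I$, and the rules are connected. We shall not need connectedness of the order rule. The fourth cone is contained in the other three, as one sees in a common spectral decomposition of $u$ and $v$.

**Lemma 2.1** *A matrix has the $Z$-property if and only if its modulus is positive. Moreover,*

$$\rho_Z(M+N)\ge\rho_Z(M)-\|N\|,\qquad \rho_Z(\operatorname{diag}(M_1,\dots,M_k))\ge\min_j\rho_Z(M_j).$$

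*Proof* If $\rho_Z(M)=0$, a minimizing sequence accumulates at a pair $(u,Mu)\in Z(\mathcal K)$ with $\|u\|=1$. The converse is clear. The first inequality is the triangle inequality. The second follows by summing the squares of the bounds $\|M_ju_j-v_j\|\ge\rho_Z(M_j)\|u_j\|$. □

An instance of **Pure-Circuit** consists of nodes and gates, each node being an output of exactly one gate. A solution assigns to every node a value in $\{0,1,*\}$ subject to the following conditions. The values $0$ and $1$ are called pure.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.

**Theorem 2.1** ([6]) *Pure-Circuit is PPAD-complete.*

We may assume that each node is used as an input at most once. Indeed, repeated uses of a node can be replaced by the leaves of a binary tree of PURIFY gates. A pure value is copied to every leaf, so a solution of the new instance restricts to a solution of the old one.

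## 3 The Secant Rule

For each block, let $S_i$ be the closure of

$$\{(x-x',\,y-y'):\ x\perp y,\ x'\perp y'\}.$$

We call $S$ the *secant rule* and write $\sigma(M)=\rho_S(M)$. By continuity, the infimum defining $\sigma$ may be taken over actual differences of complementary pairs.

Every $(u,v)\in S(\mathcal K)$ satisfies $\langle u,v\rangle\le0$, so $\sigma(M)>0$ when $M$ is positive definite. Also, $\sigma(tM)=t\sigma(M)$ for $t>0$. Since $(u,0)\in S(\mathcal K)$ for every $u$, we have $\sigma(M)\le\|M\|$.

**Lemma 3.1** *Let $\sigma(M)>0$. If $x$ and $x'$ solve* LCP$(M,b)$ *and* LCP$(M,b')$*, respectively, then*

$$\|x-x'\|\le\|b-b'\|/\sigma(M). \tag{2}$$

*Moreover, every $\hat x\in E$ satisfies*

$$\|\hat x-x\|\le\Big(1+\frac{1+\|M\|}{\sigma(M)}\Big)\|r(\hat x)\|. \tag{3}$$

*Proof* The pair $(x-x',\,M(x-x')+b-b')$ belongs to $S(\mathcal K)$, which gives (2). Put $r=r(\hat x)$. By Property 2.1(a), $\hat x-r\perp M\hat x+b-r$. Thus $\hat x-r$ solves LCP$(M,b+(M-I)r)$, and (3) follows from (2). □

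**Proposition 3.1** *The secant rule implies uniqueness. If any rule $Z$ implies uniqueness, then $\rho_Z(M)\le\sigma(M)$ for all $M$.*

*Proof* The first assertion follows from (2). Suppose that $\sigma(M)<\rho_Z(M)$. There are complementary pairs $(x,y)$ and $(x',y')$ whose difference $(u,v)$ satisfies $\|u\|=1$ and $\|v-Mu\|<\rho_Z(M)$. Define

$$M'h=Mh+\langle u,h\rangle(v-Mu).$$

By Lemma 2.1, $M'$ has the $Z$-property. Since $M'u=v$, the distinct points $x$ and $x'$ both solve LCP$(M',y-M'x)$. □

The next observation is the key to the algorithm.

**Lemma 3.2** *Let $G$ be self-adjoint and invertible, with $G\mathcal K=\mathcal K$. Then $(u,-G^2u)\in S(\mathcal K)$ for every $u$.*

*Proof* Put $a=Gu$. The pairs $(G^{-1}a^+,Ga^-)$ and $(G^{-1}a^-,Ga^+)$ are complementary. Their difference is $(G^{-1}a,-Ga)=(u,-G^2u)$. □

For second-order cones the secant rule has a closed form. Write $J=\operatorname{diag}(1,-I)$ and $\det u=u^TJu$.

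**Proposition 3.2** *For the block $\mathcal K^l$,*

$$S_i=\big\{(u,v):\ \det u\det v\ge0,\ \ \langle u,v\rangle+\sqrt{\det u\det v}\le0\big\}. \tag{4}$$

*Proof* For $l=1$ both sides equal $\{uv\le0\}$, so let $l\ge2$. Both sides are closed and invariant under negation and under exchange of $u$ and $v$. A complementary pair has the form $(x,0)$, $(0,y)$ or $(\alpha c,\beta Jc)$, where $0\ne c\in\operatorname{bd}\mathcal K^l$ and $\alpha,\beta\ge0$.

For the difference of two pairs of the third kind, put $\gamma=c^TJc'\ge0$. Then

$$\det u=-2\alpha\alpha'\gamma,\qquad \det v=-2\beta\beta'\gamma,\qquad \langle u,v\rangle=-(\alpha\beta'+\alpha'\beta)\gamma,$$

and the conditions in (4) follow from the arithmetic–geometric mean inequality. If $(x,0)$ is compared with a pair of the first or third kind, then $\det v=0$ and $\langle u,v\rangle\le0$. For $(x,0)-(0,y)$, use

$$\langle x,y\rangle\ge x_1y_1-\|\bar x\|\|\bar y\|\ge\sqrt{\det x\det y}.$$

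The remaining differences are covered by symmetry.

Conversely, let $(u,v)$ satisfy the conditions in (4).

*Case 1: one determinant vanishes,* say $\det u=0$. If $u=0$, write $v$ as a difference of two elements of $\mathcal K^l$. Otherwise we may assume $u\in\operatorname{bd}\mathcal K^l$. Replacing $v$ by $v-tu$ with $t\downarrow0$, we may also assume $\langle u,v\rangle<0$. The vector $y'=\beta Ju-v$ has determinant $\det v-2\beta\langle u,v\rangle$ and lies in $\mathcal K^l$ for large $\beta$. Then $(u,v)=(u,\beta Ju)-(0,y')$.

*Case 2: both determinants are positive.* We may assume $u\in\mathcal K^l$. Then $-v\in\mathcal K^l$ and $(u,v)=(u,0)-(0,-v)$.

*Case 3: both determinants are negative.* Write $Jv=\lambda u+z$, where $u^TJz=0$ and $\lambda=\langle u,v\rangle/\det u>0$. The inequality $\langle u,v\rangle^2\ge\det u\det v$ says that $\det z\ge0$. The form $J$ has signature $(1,l-2)$ on the $J$-orthogonal complement of $u$, so by approximation we may assume $\det z>0$.

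Write $z=\tau t$ with $t\in\operatorname{int}\mathcal K^l$ and $\det t=-\det u$. Since $\det v=(\lambda^2-\tau^2)\det u<0$, we have $|\tau|<\lambda$. The vectors $c_\pm=(t\pm u)/2$ satisfy $\det c_\pm=0$ and $t^TJc_\pm>0$, so they lie in $\operatorname{bd}\mathcal K^l$. Finally,

$$(u,v)=(c_+,(\lambda+\tau)Jc_+)-(c_-,(\lambda-\tau)Jc_-).\qquad□$$

**Example 3.1** On $\mathcal K^3$, let $M=\operatorname{diag}(1,R_\theta)$, where $R_\theta$ is the plane rotation through $\theta\in(\pi/2,\pi)$. If $u\ne0$ and $u_1=0$, then $\langle u,Mu\rangle<0$. Thus $M$ lacks the Cartesian $P_0$-property used in [18]. However, $\det(Mu)=\det u$, and for every $u\ne0$,

$$\langle u,Mu\rangle+|\det u|\ge\max\{u_1^2,\|\bar u\|^2\}+\|\bar u\|^2\cos\theta>0.$$

By (4), $\sigma(M)>0$.

## 4 A Smoothing Newton Method

In this section we assume $\|M\|\le1$ and $\sigma(M)\ge1/\kappa$, so that $\kappa\ge1$. For $w\in E$ and $\mu\ge0$, put

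$$z=(w^2+\mu^2e)^{1/2},\qquad x=\tfrac12(z+w),\qquad y=\tfrac12(z-w).$$

Let $\nu=\lceil\|e\|\rceil$, choose $\mu_0>0$ with $\mu_0\ge\|b\|$, and set $d=b/\mu_0+\frac12(M-I)e$. Then $\|d\|\le2\nu$. Define

$$H_\mu(w)=Mx+b-y-\mu d=\tfrac12(M-I)z+\tfrac12(M+I)w+b-\mu d.$$

Observe that $H_{\mu_0}(0)=0$ and $H_0(w)=Mw^++b-w^-$.

**Lemma 4.1** *For $\mu>0$, the mapping $H_\mu$ is smooth, and at every $w$,*

$$\|H_\mu'(w)\|\le2,\qquad \|H_\mu'(w)^{-1}\|\le3\kappa,\qquad \|H_\mu''(w)\|\le3/\mu.$$

*For $\mu,\tilde\mu\ge0$, we have $\|H_\mu(w)-H_{\tilde\mu}(w)\|\le3\nu|\mu-\tilde\mu|$.*

*Proof* The spectral decomposition of $w$ shows that $x,y\in\operatorname{int}\mathcal K$ and $y=\frac14\mu^2x^{-1}$. The square root is smooth on $\operatorname{int}\mathcal K$. Let $u$ and $v$ be the derivatives of $x$ and $y$ in a direction $h$. Then $u-v=h$, and Property 2.1(c) gives

$$v=-G^2u,\qquad G=\tfrac12\mu P(x^{1/2})^{-1}.$$

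By Lemma 3.2, $(u,v)\in S(\mathcal K)$. Since $H_\mu'(w)h=Mu-v$, it follows that

$$\|h\|\le2\|u\|+\|Mu-v\|\le(2\kappa+1)\|H_\mu'(w)h\|.$$

This proves the bound on the inverse.

Next, $\langle u,v\rangle\le0$ gives $\|z'h\|=\|u+v\|\le\|h\|$, so $\|H_\mu'\|\le2$. Differentiating $z^2=w^2+\mu^2e$ twice yields

$$L_z\,z''(h,k)=h\circ k-(z'h)\circ(z'k).$$

By Property 2.1(b), $\|z''\|\le2\sqrt2/\mu$, which bounds $H_\mu''$.

Finally, each spectral value of $z$ is a 1-Lipschitz function of $\mu$, and the spectral vectors do not depend on $\mu$. Thus $z$ changes by at most $\nu|\mu-\tilde\mu|$, and the last assertion follows from $\|d\|\le2\nu$. □

**Algorithm 4.1**

*Step 0.* Set $\beta=1/(60\kappa^2)$, $w^0=0$ and $k=0$.

*Step 1.* If $4\nu\mu_k\le\varepsilon$, stop and return $(w^k)^+$.

*Step 2.* Choose $w^{k+1}$ within distance $\beta\mu_k/100$ of the Newton point

$$w^k-H_{\mu_k}'(w^k)^{-1}H_{\mu_k}(w^k).$$

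*Step 3.* Set $\mu_{k+1}=(1-\beta/(12\nu))\mu_k$, increase $k$ by one, and return to Step 1.

**Theorem 4.1** *Suppose that $\|M\|\le1$ and $\sigma(M)\ge1/\kappa$. Then (1) has exactly one solution for every $b$. For $0<\varepsilon\le\mu_0$, Algorithm 4.1 returns a point with $\|r(x)\|\le\varepsilon$ after at most*

$$\big\lceil720\,\nu\kappa^2\ln(4\nu\mu_0/\varepsilon)\big\rceil$$

*iterations. An $\varepsilon$-solution can be computed in time polynomial in the input size, $\kappa$ and $\log(1/\varepsilon)$.*

*Proof* We show by induction that $\|H_{\mu_k}(w^k)\|\le\beta\mu_k$. This holds for $k=0$. If it holds at step $k$, the Newton step has length at most $3\kappa\beta\mu_k$. Taylor's formula and Lemma 4.1 give

$$\|H_{\mu_k}(w^{k+1})\|\le\frac{3}{2\mu_k}(3\kappa\beta\mu_k)^2+\frac{2\beta\mu_k}{100}\le\frac{\beta\mu_k}{4}.$$

Updating $\mu$ adds at most $\beta\mu_k/4$. Since $\mu_{k+1}\ge\mu_k/2$, the induction is complete.

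It follows that $\|H_0(w^k)\|\le4\nu\mu_k$. The point $(w^k)^+$ solves LCP$(M,b-H_0(w^k))$ exactly. As the projection is nonexpansive, its residual for (1) has norm at most $4\nu\mu_k$. This proves the iteration bound.

If the stopping test is omitted, (2) shows that $\{(w^k)^+\}$ is a Cauchy sequence. Its limit solves (1), and (2) gives uniqueness.

Comparing with the zero solution of LCP$(M,0)$ in (2) gives $\|w^k\|=O(\kappa\nu\mu_0)$. Step 2 therefore allows every iterate to be rounded to polynomially many bits. Each iteration needs an approximate square root and linear systems whose inverses have norms at most $1/\mu_k$ and $3\kappa$. These computations, and the final projection, can be carried out to the required precision in polynomial time. □

By scaling, every matrix $A$ with $\sigma(A)>0$ has a single-valued solution mapping $b\mapsto X_A(b)$ defined on all of $E$. By (2), this mapping is Lipschitz with constant $1/\sigma(A)$.

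## 5 Hardness near Critical Matrices

Call $M_0$ *critical* if $\sigma(M_0)=0$ and $M_0$ is a limit of matrices with positive $\sigma$. Fix a critical matrix on a product cone $\mathcal K_0\subseteq E_0$. We first construct a nearby problem that turns a very small change of the data into a unit change of the solution.

**Lemma 5.1** *For every $\eta\in(0,1)$ there are a rational matrix $A$, rational vectors $b^0,g,a\in E_0$ and a rational number $\gamma$ such that*

$$\sigma(A)>0,\qquad\|A-M_0\|\le\eta^2,\qquad\|g\|\le3\eta^2,\qquad\|a\|\le2,$$

*and the function $h(s)=\langle a,X_A(b^0+sg)\rangle-\gamma$ satisfies*

$$|h(0)|\le0.01,\qquad|h(1)-1|\le0.01,\qquad h(s)\ge-0.51\quad(0\le s\le1). \tag{5}$$

*Proof* The set $\{\sigma>0\}$ is open and has $M_0$ in its closure. It therefore contains a rational $A$ within distance $\eta^2$ of $M_0$. By Lemma 2.1, $\sigma(A)\le\eta^2$.

Choose complementary pairs $(x^0,y^0)$ and $(x^1,y^1)$ such that

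$$a=x^1-x^0,\qquad g=y^1-y^0-Aa$$

satisfy $\|a\|=1$ and $\|g\|\le2\sigma(A)$. Put $b^0=y^0-Ax^0$ and $\gamma=\langle a,x^0\rangle$. Then $X_A(b^0)=x^0$ and $X_A(b^0+g)=x^1$, so $h(0)=0$ and $h(1)=1$. By (2), $h$ is 2-Lipschitz. Hence, on $[0,1]$,

$$h(s)\ge\max\{-2s,\,2s-1\}\ge-\tfrac12.$$

With $A$ fixed, $h$ depends continuously on $(b^0,g,a,\gamma)$, uniformly on $[0,1]$. Sufficiently close rational approximations have the stated properties. □

The large gain of this problem allows a circuit to be built with arbitrarily weak connections.

**Proposition 5.1** *Let $M_0$ be critical. For every $\eta_0>0$ there is $\varepsilon>0$ such that finding an $\varepsilon$-solution is PPAD-hard for solvable instances on the cones $(\mathcal K_0)^{3N}$, $N\ge1$, with*

$$\big\|M-\operatorname{diag}(\underbrace{M_0,\dots,M_0}_{N},\underbrace{I,\dots,I}_{2N})\big\|\le\eta_0. \tag{6}$$

*The entries of $M$ and $b$ can be taken from a fixed finite set of rationals.*

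*Proof* Let $e$ be the unit of $E_0$. Choose a rational $\eta\in(0,1)$ with $47\|e\|\eta\le\eta_0$, and fix the data of Lemma 5.1. None of these constants depends on the circuit.

*Construction.* Take a Pure-Circuit instance with $N$ nodes, each used as an input at most once. For node $i$, introduce variables $x^i,p^i,\tilde p^i\in E_0$ and put

$$o_i=\langle a,x^i\rangle-\gamma,\qquad \tau_i=\frac{\langle e,p^i-\tilde p^i\rangle}{\eta\|e\|^2}.$$

Associate an affine function with the output of each gate:

- For a NOR gate with inputs $j,k$ and output $i$, let $\ell_i=2-6(o_j+o_k)$.
- For a PURIFY gate with input $j$ and outputs $i,i'$, let $\ell_i=8o_j-1$ and $\ell_{i'}=8o_j-6$.

For every node, impose

$$x^i\perp Ax^i+b^0+\tau_ig,\qquad p^i\perp p^i-\eta\ell_ie,\qquad \tilde p^i\perp\tilde p^i-\eta(\ell_i-1)e. \tag{7}$$

This is an instance of (1), constructed in polynomial time, whose entries come from a fixed finite set.

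Partition its matrix according to the copies of $E_0$. The diagonal blocks are $A$ and $I$. Each off-diagonal block has norm at most $16\|e\|\eta$. There are at most two nonzero off-diagonal blocks in a row and four in a column. Hence the off-diagonal part has norm at most $\sqrt8\cdot16\|e\|\eta\le46\|e\|\eta$. Together with $\|A-M_0\|\le\eta^2$, this proves (6).

*Solvability.* Put

$$s_i=\ell_i^+-(\ell_i-1)^+\in[0,1].$$

The last two conditions in (7) say that $p^i=\eta\ell_i^+e$ and $\tilde p^i=\eta(\ell_i-1)^+e$, so that $\tau_i=s_i$. The first then says that $x^i=X_A(b^0+s_ig)$, so that $o_i=h(s_i)$. Substituting these values in the definition of $s$ gives a continuous self-map of $[0,1]^N$. Any fixed point yields a solution of (7), and one exists by Brouwer's theorem.

*Decoding.* Consider an $\varepsilon$-solution. The residuals of the last two conditions in (7) are $p^i-\eta\ell_i^+e$ and $\tilde p^i-\eta(\ell_i-1)^+e$. Hence $|\tau_i-s_i|=O(\varepsilon)$. Applying (2) and (3) to the first condition gives

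$$\|x^i-X_A(b^0+s_ig)\|=O(\varepsilon).$$

The constants depend only on $\mathcal K_0$, $A$ and $\eta$. We can therefore fix $\varepsilon$, independently of the circuit, so that

$$|o_i-h(s_i)|\le0.01\quad\text{for all }i. \tag{8}$$

Assign node $i$ the value $s_i$ if $s_i\in\{0,1\}$, and $*$ otherwise. By (5) and (8), value $0$ implies $o_i\le0.02$, value $1$ implies $o_i\ge0.98$, and always $o_i\ge-0.52$.

At a NOR gate, two zero inputs give $\ell_i\ge2-0.24>1$, so the output is $1$. An input equal to $1$ gives $\ell_i\le2-6(0.46)<0$, so the output is $0$.

At a PURIFY gate, $s_i=1$ if $o_j\ge1/4$, and $s_{i'}=0$ if $o_j\le3/4$. Thus one output is pure. Both outputs are $0$ if $o_j\le0.02$, and both are $1$ if $o_j\ge0.98$.

The assignment solves the circuit, and Theorem 2.1 completes the proof. □

## 6 The Dichotomy and Its Consequences

We can now prove the main result.

**Theorem 6.1** *Let $Z$ be a rule.*

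(a) *Suppose that $Z$ implies uniqueness. Then (1) is solvable whenever $M$ has the $Z$-property. Given $0<\rho\le\rho_Z(M)$, an $\varepsilon$-solution can be computed in time polynomial in the input size, $\max\{1,\|M\|\}/\rho$ and $\log(1/\varepsilon)$.*

(b) *Suppose that $Z$ is connected and does not imply uniqueness. Then there are constants $\rho,\varepsilon,C>0$ such that finding an $\varepsilon$-solution is PPAD-hard for solvable instances with $\rho_Z(M)\ge\rho$, $\|M\|\le C$ and all entries of $b$ bounded by $C$.*

*Proof* (a) Proposition 3.1 gives $\sigma(M)\ge\rho$. Choose a rational $L$ between $\max\{1,\|M\|\}$ and twice that number. Apply Theorem 4.1 to $(M/L,b/L)$ with $\kappa=L/\rho$ and accuracy $\varepsilon/L$. The point obtained solves the original problem with $b$ changed by at most $\varepsilon$, so it is an $\varepsilon$-solution.

(b) On some product $\mathcal K_0$, a matrix with the $Z$-property admits two solutions for the same $b$. By (2), it has $\sigma=0$. Since $\sigma(I)>0$, the connected set of matrices with the $Z$-property meets both the open set $\{\sigma>0\}$ and its complement. It therefore contains a boundary point $M_0$ of that open set, and $M_0$ is critical.

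Apply Proposition 5.1 with

$$\eta_0=\tfrac12\min\{1,\rho_Z(M_0),\rho_Z(I)\}>0.$$

By Lemma 2.1, the resulting matrices satisfy $\rho_Z(M)\ge\eta_0$. Their norms and the entries of $b$ are bounded independently of $N$. □

On $\mathcal K^1$ and $\mathcal K^2$, the P-rule coincides with (4), so part (a) applies. Dimension three already behaves differently. In the next theorem, the lower bound on the modulus is a promise.

**Theorem 6.2** *There are constants $\rho,\varepsilon>0$ such that finding an $\varepsilon$-solution of (1), for matrices of norm at most $4$ and modulus at least $\rho$, is PPAD-complete in each of the following settings:*

(a) *products of copies of $\mathcal K^3$, with the order P-, Jordan P- or P-property;*

(b) *a single cone $\mathbb S^l_+$ of variable order, with the Jordan P- or P-property.*

*For every $\eta_0>0$, hardness persists for matrices within distance $\eta_0$ of a monotone matrix, with $\varepsilon$ then depending on $\eta_0$.*

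*Proof* *Hardness in (a).* Let $c=(1,1,0)$, $f=(0,0,1)$ and

$$M_0=\begin{pmatrix}1&-1&-1\\-1&1&-1\\1&1&1\end{pmatrix}.$$

Then $\|M_0\|\le3$, and

$$\langle u,M_0u\rangle=(u_1-u_2)^2+u_3^2,\qquad M_0c=2f,\qquad c\circ M_0c=2f. \tag{9}$$

By (4), $(c,2f)\in S(\mathcal K^3)$, so $\sigma(M_0)=0$. Since $M_0+tI$ is positive definite for $t>0$, the matrix $M_0$ is critical.

Every pair in one of the three rules satisfies $\langle u,v\rangle\le0$, with equality only if $u\circ v=0$. For the Jordan P- and P-rules, this follows from $\langle u,v\rangle=\langle e,u\circ v\rangle$. For the order rule, the two elements of $\mathcal K^3$ in Example 2.1 have Jordan product $-u\circ v$ and inner product $-\langle u,v\rangle$, so Property 2.1(a) applies.

If $(u,M_0u)$ belongs to one of these rules, (9) forces $u=tc$ and then $2t^2f=0$. Thus $M_0$ has all three properties, as does $I$. Proposition 5.1 and Lemma 2.1 give hardness with a fixed modulus. The block diagonal matrix in (6) is monotone.

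*Hardness in (b).* The mapping

$$\iota(x)=\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix}$$

preserves Jordan products, takes $\mathcal K^3$ onto $\mathbb S^2_+$, and multiplies norms by $\sqrt2$. Use it to place an instance from (a) on the diagonal $2\times2$ blocks of $\mathbb S^{6N}$. On all other entries, let the linear mapping be the identity and the constant term be zero.

The matrix that is projected in the residual is then block diagonal. Hence the diagonal blocks of an $\varepsilon$-solution give an $\varepsilon$-solution of the original instance.

Let $\mathcal L$ be the mapping obtained in this way from the block diagonal matrix in (6). It is monotone and $\|\mathcal L\|\le3$. By Lemma 2.1, it suffices to bound its Jordan P-modulus below independently of $N$.

Suppose that $\|U\|=1$, $U\circ V\preceq0$ and $\|\mathcal LU-V\|=\delta\le1$. Let $U_0$ be the orthogonal projection of $U$ onto the kernel of the symmetric part of $\mathcal L$. Its only nonzero blocks are the first $N$ diagonal blocks, and these have the form $\alpha_i\iota(c)$. By (9),

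$$0\ge\langle U,V\rangle\ge\|U-U_0\|^2-\delta.$$

Thus $\|U-U_0\|\le\sqrt\delta$ and $\|V-\mathcal LU_0\|\le4\sqrt\delta$. The trace norm satisfies $\|U\circ V\|_*=-\langle U,V\rangle\le\delta$. Using $\|X\circ Y\|_*\le\|X\|\|Y\|$, we obtain

$$\|U_0\circ\mathcal LU_0\|_*\le\delta+3\sqrt\delta+4\sqrt\delta\le8\sqrt\delta.$$

On the other hand, (9) gives

$$\|U_0\circ\mathcal LU_0\|_*=4\sum_i\alpha_i^2=\|U_0\|^2\ge1-\delta.$$

Consequently $\delta\ge1/81$. The P-modulus is at least the Jordan P-modulus, so both cases follow.

*Membership.* In every case the P-modulus is at least $\rho$. Choose $R>(\|b\|+1)/\rho$, and let $T(x)$ be the projection of $x-Mx-b$ onto $\{x'\in\mathcal K:\|x'\|\le R\}$. This mapping is Lipschitz, sends a cube into itself, and can be evaluated to any precision in polynomial time. Finding $x$ with $\|T(x)-x\|\le\delta$ is therefore in PPAD [9, 19].

Put $x'=T(x)$ and $b'=b+(I-M)(x'-x)$. Choose $\delta$ so that $\|b'-b\|\le\min\{1,\varepsilon/2\}$. The optimality condition for the projection gives $t\ge0$, with $t=0$ if $\|x'\|<R$, such that

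$$x'\perp y':=Mx'+b'+tx'.$$

By Property 2.1(a), the pair $(x',y'-tx')$ belongs to the P-rule. Hence $\rho\|x'\|\le\|b'\|$, so $\|x'\|<R$ and $t=0$. Thus $x'$ solves LCP$(M,b')$, and a sufficiently close rational approximation is an $\varepsilon$-solution of (1). □

**Remark 6.1** Theorem 6.2 limits the merit function approach of [18]. Finding an approximate stationary point over a box is in PLS when the function and its gradient are given by well-behaved arithmetic circuits with known Lipschitz constants [11]. Consequently, unless PPAD $\subseteq$ PLS, the problems of Theorem 6.2 have no polynomial-time reformulation of this kind in which every approximate stationary point yields an approximate solution. This remains true if auxiliary variables are allowed.

## 7 Conclusions

For connected blockwise P-properties, uniqueness decides the complexity of well-conditioned linear complementarity problems over second-order and semidefinite cones. The Cartesian P-property can be relaxed as far as the secant rule while a Newton method remains polynomial in the condition measure. Every connected rule that admits a further matrix gives a PPAD-hard problem.

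Two restrictions remain. Theorem 6.1(a) is polynomial in $1/\rho$ rather than in $\log(1/\rho)$; the latter would give a polynomial-time algorithm for the P-matrix problem. We also do not know whether connectedness can be removed from Theorem 6.1(b).

## References

1. Anagnostides, I., Panageas, I., Yan, J.: On the role of geometry in solving variational inequalities. arXiv:2611.04151 (2026)
2. Burke, J.V., Xu, S.: The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. 23, 719–734 (1998)
3. Chen, X., Qi, H.: Cartesian P-property and its applications to the semidefinite linear complementarity problem. Math. Program. 106, 177–201 (2006)
4. Chen, X., Tseng, P.: Non-interior continuation methods for solving semidefinite complementarity problems. Math. Program. 95, 431–474 (2003)
5. Chua, C.B., Yi, P.: A continuation method for nonlinear complementarity problems over symmetric cones. SIAM J. Optim. 20, 2560–2583 (2010)
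6. Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.: Pure-Circuit: strong inapproximability for PPAD. In: Proc. 63rd IEEE Symposium on Foundations of Computer Science (2022)
7. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Amer. Math. Soc. 355, 493–517 (2003)
8. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
9. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. 39, 2531–2597 (2010)
10. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press (1994)
11. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM 70 (2023)
12. Fearnley, J., Gordon, S., Mehta, R., Savani, R.: Unique end of potential line. J. Comput. Syst. Sci. 114, 1–35 (2020)
13. Gowda, M.S., Song, Y.: On semidefinite linear complementarity problems. Math. Program. 88, 575–587 (2000)
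14. Gowda, M.S., Sznajder, R.: Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. Math. Oper. Res. 31, 109–123 (2006)
15. Gowda, M.S., Sznajder, R., Tao, J.: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. 393, 203–232 (2004)
16. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer (1991)
17. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
18. Pan, S., Chen, J.-S.: A damped Gauss–Newton method for the second-order cone complementarity problem. Appl. Math. Optim. 59, 293–318 (2009)
19. Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. J. Comput. Syst. Sci. 48, 498–532 (1994)
20. Yang, W.H., Yuan, X.: The GUS-property of second-order cone linear complementarity problems. Math. Program. 141, 295–317 (2013)
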